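\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Robustness and Fragility of MDP-Optimal Queueing Network Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning for queueing networks usually aims at the optimal policy of a Markov decision process (MDP) with fixed arrival rates, exponential service times and free preemption. We ask whether this policy is still stable when those assumptions fail.

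For parallel-server systems of any size with linear holding costs the answer is yes, provided that no subsystem has load exactly one. Every average-cost optimal policy remains stable, and optimal on the fluid scale, for renewal arrivals and i.i.d.\ service times with the same means. So does its non-preemptive index version. A policy computed for arrival rates $\lambda$ is also stable at rates $\lambda'$ whenever the componentwise maximum of $\lambda$ and $\lambda'$ has load below one. Stability means that fluid limits drain; for phase-type distributions the average cost is finite. The proof identifies the gradient of the relative value function in large states and shows that the optimal policy builds safety stocks.

Robustness can fail once jobs move between stations. For every load in $(0,1)$ we construct a three-station network, with one routing decision and exponential service times, in which every optimal policy is transient when run without preemption.
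\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Parallel-Server System, Stochastic Processing Network, Long-Run Average Cost, Model Misspecification, Fluid Limit}

\section{Introduction}

Dai and Gluzman \cite{DG} showed that deep reinforcement learning finds excellent controls for multiclass queueing networks and for a parallel-server system. They assume Poisson arrivals, exponential service times and preemptive service, so that the control problem is a Markov decision process (MDP) on the vector of jobcounts. For a related family of queueing MDPs, natural policy gradient is now known to converge to the optimal cost \cite{GMS}.

Suppose that the learning succeeds and returns the exact optimal policy. The policy will be used in a system whose service times are not exponential, whose servers may be unable to interrupt a job, and whose traffic differs from the traffic in training. One can enlarge the state and train again, as \cite{DG} proposes for non-preemptive service, but this requires an accurate model. We ask what happens if the policy is used as it stands. The first question is whether it is stable.

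The question is delicate, because stability does not depend on mean rates alone. Dai, Hasenbein and Vande Vate \cite{DHV} found a priority network whose stability changes with the distributions and with the preemption convention. General robustness theorems for average-cost control, such as \cite{KRY}, concern small changes of the transition law, and the changes considered here are not small.

Several policies are robust by design. They include MaxWeight and maximum pressure policies \cite{Stolyar,DaiLin}, and Meyn's $h$-MaxWeight policies \cite{Meyn09}, which modify an approximate value function near the boundary. The threshold policies of Bell and Williams \cite{BW01,BW05} are asymptotically optimal for parallel-server systems in heavy traffic under complete resource pooling, for a wide class of distributions. All of these are explicit, and in general none solves the MDP.

The MDP-optimal policy has no explicit form. The closest results are those of Meyn \cite{Meyn97} and B\"auerle \cite{Bauerle}, which connect the MDP with a fluid control problem. They describe the policy in the model for which it was computed, and they describe its value function to leading order. Decisions, however, depend on \emph{differences} of the value function, including differences at states where some queues are nearly empty. Those states decide whether servers starve when the model changes.

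The contributions of this paper are as follows.
\begin{enumerate}
\item In Section~\ref{sec:structure} we describe the optimal policy of a parallel-server system in large states, at any subcritical load. We assume linear costs and that no subsystem has load exactly one. The marginal value of a job in a long queue is asymptotically a fluid price. The marginal value in a short queue on which some server depends is \emph{strictly} below its price (Theorem~\ref{thm:structure}). The exact optimal policy therefore protects safety stocks, as the policies of \cite{BW01,BW05} do by construction.

\item In Section~\ref{sec:stability} we prove, under the same assumptions, that the optimal policy is stable and fluid-optimal for all renewal inputs with the given means, with or without preemption. It also remains stable when the arrival rates decrease, or when they increase anywhere short of the capacity boundary (Theorem~\ref{thm:robust}). A policy computed in light traffic is thus stable in heavy traffic.

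\item In Section~\ref{sec:fragile} we show that there is no such theorem for general stochastic processing networks. In a three-station network with one routing decision, forbidding preemption makes every optimal policy transient. No distribution is changed, and the load can be arbitrarily small (Theorem~\ref{thm:fragile}).
\end{enumerate}
We do not settle the question for multiclass networks with fixed routing.

\section{Control of parallel-server systems}\label{sec:model}

We write $|x|$ for the $\ell_1$-norm, $e_j$ for a unit vector, and $\vee,\wedge$ for the componentwise maximum and minimum. The positive constants $C$ and $\delta$ may change from line to line.

\subsection{The N-model}

The N-model \cite{Harrison} has two classes and two servers. With the parameters used in \cite{DG}, server 1 processes class 1 at rate $1$, and server 2 processes class 1 at rate $1/2$ or class 2 at rate $1$. The arrival rates are $1.235$ and $0.38$, which gives load $0.95$.

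Server 2 has to help with class 1. If it helps too eagerly, it empties buffer 1, server 1 idles, and buffer 2 grows without bound. How much idling a given rule causes depends on the fluctuations of a short queue, and hence on the service time distributions. In a larger system many such dependencies interact.

\subsection{General formulation}

Let $\J=\{1,\dots,J\}$ be the classes and $\LL=\{1,\dots,L\}$ the servers. Class $j$ has Poisson arrival rate $\lambda_j>0$ and holding cost $c_j>0$. Server $\ell$ processes it at exponential rate $\mu_{\ell j}\ge0$. A job leaves after one service.

For nonempty $U\subset\J$ and $M\subset\LL$, define
\begin{equation}\label{eq:load}
\rho_\lambda(U,M)=\sup_{w\in\R_+^U\setminus\{0\}}\frac{\sum_{j\in U}\lambda_jw_j}{\sum_{\ell\in M}\max_{j\in U}\mu_{\ell j}w_j},\qquad \rho(\lambda)=\rho_\lambda(\J,\LL).
\end{equation}
By linear programming duality, $\rho_\lambda(U,M)$ is the least peak utilization at which the servers in $M$ can carry the classes in $U$.

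\begin{assumption}\label{ass}
$\rho(\lambda)<1$, and $\rho_\lambda(U,M)\ne1$ for all nonempty $U$ and $M$.
\end{assumption}

The second condition excludes finitely many points on each ray of arrival rates. The N-model above satisfies both conditions.

The state $x\in\Z_+^J$ is the vector of jobcounts. An action $a$ gives each server a choice $a_\ell\in\{0\}\cup\{j:\mu_{\ell j}>0\}$, where $0$ means idling. The action is feasible if at most $x_j$ servers choose $j$, for each $j$. With $s_j(a)=\sum_{\ell:a_\ell=j}\mu_{\ell j}$, the generator is
\[
G_af(x)=\sum_j\lambda_j\big(f(x+e_j)-f(x)\big)+\sum_js_j(a)\big(f(x-e_j)-f(x)\big).
\]
Let $\eta$ be the optimal long-run average cost. There is a nondecreasing \emph{relative value function} $h$ with
\begin{equation}\label{eq:acoe}
c\cdot x+\min_{a\text{ feasible}}G_ah(x)=\eta,\qquad 0\le h(x)\le C(1+|x|^2).
\end{equation}
This follows from the standard vanishing-discount construction \cite[Chapter 7]{Sennott}: the discounted value functions are nondecreasing, and MaxWeight empties the system at expected cost $O(1+|x|^2)$. We fix any such $h$. As usual, a stationary policy is called \emph{optimal} if it uses only minimizers in \eqref{eq:acoe}. Put
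\[
g_j(x)=h(x+e_j)-h(x),\qquad b_j(x)=h(x)-h(x-e_j),
\]
with $b_j(x)=0$ if $x_j=0$. An optimal action maximizes $\sum_\ell I_{\ell a_\ell}(x)$, where the \emph{indices} are $I_{\ell j}=\mu_{\ell j}b_j$ and $I_{\ell0}=0$.

\subsection{The deployed system}\label{sec:deployed}

In the deployed system, class $j$ arrives according to a renewal process $A_j$ of rate $\lambda'_j>0$. Each activity $(\ell,j)$ with $\mu_{\ell j}>0$ has a renewal service process $S_{\ell j}$ of rate $\mu_{\ell j}$. Inter-renewal times are positive, and the first may have a different law. We assume no moments beyond the mean. As in \cite{BW01},
\[
Q_j(t)=Q_j(0)+A_j(t)-\sum_\ell S_{\ell j}(T_{\ell j}(t))\ge0,
\]
where $T_{\ell j}(t)$ is the time that server $\ell$ has spent on class $j$.

Fix a function $\omega\ge0$ with $\omega(r)=o(r)$ as $r\to\infty$. A choice $i$ of server $\ell$ is \emph{acceptable at $x$} if
\begin{equation}\label{eq:accept}
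I_{\ell i}(x)\ge I_{\ell j}(x)-\omega(|x|)\quad\text{for every } j\text{ with }x_j\ge L.
\end{equation}
We say that the system \emph{follows $h$} if, at each time $t$, each server satisfies one of two conditions:
\begin{itemize}
\item its current choice is acceptable at $Q(t)$; or
\item it has worked on its current job without interruption since a time $s$, and either the choice was acceptable at $Q(s)$ or $s=0$.
\end{itemize}

Every optimal policy, run preemptively, follows $h$ with $\omega=0$, because a server can always switch to a class that holds $L$ jobs. So does the \emph{non-preemptive index version}, in which a free server takes a compatible waiting job of largest index and finishes it. Both statements remain true, for a suitable $\omega$, if the indices are computed with error $o(|x|)$.

A \emph{fluid limit} is a limit $q$, uniform on compact sets, of $Q^n(r_n\,\cdot)/r_n$. Here $r_n\to\infty$, and the systems $Q^n$ are driven by the same sample path of $(A,S)$, with $|Q^n(0)|=O(r_n)$. Almost surely, every such sequence has a convergent subsequence, and every fluid limit is Lipschitz.

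\section{Robustness of optimal policies}\label{sec:main}

\subsection{Fluid prices}

A \emph{fluid trajectory} is a Lipschitz path $q\ge0$ with $\dot q_j=\lambda_j-\sum_\ell\mu_{\ell j}u_{\ell j}(t)$, where $u\ge0$ and $\sum_ju_{\ell j}\le1$. We use the dual of the problem of minimizing $\int_0^\infty c\cdot q\,dt$; see \cite{P}, which develops duality for continuous linear programs. The facts that we need are proved directly.

For a price vector $p\in\R_+^J$, let
\[
y_\ell(p)=\max_j\mu_{\ell j}p_j,\qquad \J_\ell(p)=\{j:\mu_{\ell j}p_j=y_\ell(p)\},\qquad H(p)=\lambda\cdot p-\sum_\ell y_\ell(p).
\]
The function $H$ is concave, and $\rho(\lambda)<1$ gives $H(p)\le-\delta|p|$. Call a path $p(\cdot)$ in $\R^J_+$ \emph{admissible} if $p(t)+ct$ is nondecreasing and $p(t)=0$ for large $t$. For $p,x\in\R_+^J$, define
\[
\Psi(p)=\inf\Big\{-\int_0^\infty H(p(t))\,dt:\ p(\cdot)\text{ admissible},\ p(0)\ge p\Big\},\qquad
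V(x)=\max_{p\ge0}\{p\cdot x-\Psi(p)\}.
\]
Let $\M(x)$ be the set of maximizers, and let $\PP(x)=\{p\in\M(x):H(p)=-c\cdot x\}$. All proofs for this section are in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:dual}
Let $\rho(\lambda)<1$. Then $\Psi$ is continuous, $V$ is locally Lipschitz, and both lie between $\delta|\cdot|^2$ and $C|\cdot|^2$. Every fluid trajectory from $x$ costs at least $V(x)$. The set $\M(x)$ is convex and closed under $\vee$ and $\wedge$, and every $p\in\M(x)$ satisfies
\begin{equation}\label{eq:M}
p\cdot x=2V(x),\qquad H(p)\le-c\cdot x.
\end{equation}
\end{lemma}

A server \emph{depends on} a set $U$ of classes if its time has positive value and all of its best classes lie in $U$. Write
\[
\D_p(U)=\{\ell:y_\ell(p)>0,\ \J_\ell(p)\subset U\},\qquad
\Delta_p(U)=\sum_{j\in U}\lambda_jp_j-\sum_{\ell\in\D_p(U)}y_\ell(p).
\]
The next lemma says that empty queues receive more value than their dependent servers can remove. It is the only place where we use the second condition of Assumption~\ref{ass}.

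\begin{lemma}\label{lem:unique}
Under Assumption~\ref{ass}, $\PP(x)$ has at most one element. If $p\in\PP(x)$, then $\Delta_p(U)>0$ for every nonempty $U\subset\{j:x_j=0,\ p_j>0\}$.
\end{lemma}

\subsection{The optimal policy in large states}\label{sec:structure}

\begin{theorem}\label{thm:structure}
Under Assumption~\ref{ass}, $\PP(x)$ consists of one point $p(x)$ for every $x\ne0$. Let $x^n\in\Z^J_+$, $r_n\to\infty$, $x^n/r_n\to x\ne0$, and $p=p(x)$.
\begin{enumerate}
\item[(a)] For every $j$, $\limsup_n g_j(x^n)/r_n\le p_j$.
\item[(b)] If $x^n_j\to\infty$, however slowly, then $g_j(x^n)/r_n\to p_j$.
\item[(c)] Suppose that $x^n_i$ is bounded for each $i\in S$. If $\ell\in\D_p(S)$ and $j\in\J_\ell(p)$, then $\limsup_ng_j(x^n)/r_n<p_j$.
\end{enumerate}
\end{theorem}

At the fluid prices, a server is often indifferent between several classes. Parts (b) and (c) show how the optimal policy breaks these ties. A server that has a long queue among its best classes never takes a job from a short queue on which another server depends. This is a property of the indices, so it holds in the deployed system too.

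The proof uses the fact that $g_j$ is a submartingale, up to a linear term, along the optimally controlled chain. Its quadratic variation is therefore small, and $h$ is nearly affine around most of the states visited. At such states we construct a nearly optimal dual path and prove an approximate Euler identity. Together they identify the gradient.

\subsection{Stability guarantee}\label{sec:stability}

\begin{theorem}\label{thm:robust}
Suppose that Assumption~\ref{ass} holds, that $\rho(\lambda\vee\lambda')<1$, and that the deployed system follows $h$.
\begin{enumerate}
\item[(a)] There is a constant $t_0$ such that, almost surely, every fluid limit has $q(t)=0$ for $t\ge t_0|q(0)|$. In particular, $Q(t)/t\to0$ almost surely.
\item[(b)] If $\lambda'=\lambda$, then almost surely every fluid limit is an optimal fluid trajectory, with cost $V(q(0))$.
\item[(c)] Suppose that the renewal processes are independent and of phase type, and that the jobcounts, phases and current choices form a Markov chain. Then $\limsup_{t\to\infty}t^{-1}\E\int_0^t|Q(s)|\,ds<\infty$ from every initial state.
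\end{enumerate}
\end{theorem}

\begin{remark}
The condition $\rho(\lambda\vee\lambda')<1$ holds whenever $\lambda'\le\lambda$. For $\lambda'\ge\lambda$ it is the usual load condition $\rho(\lambda')<1$. Hence one optimal policy is stable at every subcritical multiple of $\lambda$.
\end{remark}

\section{Instability in a three-station network}\label{sec:fragile}

We now allow jobs to move between stations. Fix $\lambda\in(0,1/2)$ and let $\varepsilon=10^{-22}\lambda$. The constants are chosen to keep the estimates short. There are three buffers, each with its own server, and all service times are exponential.
\begin{itemize}
\item Jobs arrive at buffer 1 in a Poisson stream of rate $\lambda$.
\item Server 1 has two modes. The \emph{fast} mode has rate $\nu=18/\varepsilon$ and sends the job to buffer 2. The \emph{slow} mode has rate $\varepsilon$ and sends it directly to buffer 3.
\item Server 2 has rate $\mu=10-\varepsilon$ and sends the job to buffer 3.
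\item Server 3 has rate $1$. The job then leaves or goes to buffer 2, each with probability $1/2$.
\end{itemize}
The cost rate is the total number of jobs $|x|$. Using only the fast mode needs no preemption and gives a stable Jackson network whose largest load is $2\lambda$.

In the MDP, any server may idle and server 1 may change its mode at any time. As before, the optimality equation $|x|+\min_aG_ah(x)=\eta$ has a solution with $0\le h\le C(1+|x|^2)$, and optimal policies are those that attain the minimum. To run a policy \emph{without preemption}, a free server takes the action prescribed for the current jobcounts, and it finishes each job in the mode in which it began.

\begin{theorem}\label{thm:fragile}
For every $\lambda\in(0,1/2)$, every optimal policy of this network, run without preemption, satisfies $|Q(t)|\to\infty$ almost surely from every initial state.
\end{theorem}

The proof rests on the following description of the optimal policy. Both proofs are in Appendix~\ref{app:B}.

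\begin{lemma}\label{lem:policy}
Suppose that $|x|$ is sufficiently large and $x_2+x_3\le2+\frac13\log_{10}|x|$. Then the optimal action is unique. Servers 2 and 3 work if their buffers are nonempty. Server 1 uses the fast mode if $x_2\le1$ and the slow mode if $x_2\ge2$.
\end{lemma}

Two jobs are enough to protect server 2 when server 1 can return to the fast mode at once. The optimal policy uses the remaining time of server 1 to give a little extra supply to the bottleneck, server 3. Without preemption, each slow job lasts long enough to empty both downstream buffers.

\section{Conclusion}

For parallel-server systems that satisfy Assumption~\ref{ass}, stability of the MDP-optimal policy survives changes of distribution, the loss of preemption, and changes of the overall traffic level. For general processing networks the loss of preemption alone can destroy it. More accurate learning does not help there, since the unstable policy is the exact optimum.

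Several questions remain. The first is whether Theorem~\ref{thm:robust} holds for multiclass networks with fixed routing, such as the six-class network of \cite{DG}. The second is whether a change of distribution alone can destabilize an optimal policy. The third is whether the second condition of Assumption~\ref{ass} can be dropped. Finally, Theorem~\ref{thm:robust} allows index errors of size $o(|x|)$, but we do not show that a given learning algorithm achieves this accuracy. Nor do we compare the steady-state cost with the optimum of the deployed system.

\appendix
\section*{Appendix}

\section{Proofs of the results in Section \ref{sec:main}}\label{app:A}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dual}}]
The function $\Psi$ is nondecreasing and convex. The scaling $p(t)\mapsto\theta p(t/\theta)$ shows that it is homogeneous of degree two. Admissible paths decrease at a bounded rate, and $(p-ct)^+$ is admissible. Hence $\delta|p|^2\le\Psi(p)\le C|p|^2$. Following $(p-ct)^+$ until it lies below $p'$ gives $\Psi(p)\le\Psi(p')+C|p||p-p'|$, so $\Psi$ is continuous. Maximizers satisfy $|p|\le C|x|$, and the bounds on $V$ and its local Lipschitz property follow.

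Let $q$ be a fluid trajectory from $x$, so that $p\cdot\dot q\ge H(p)$ for all $p\ge0$. If $p(\cdot)$ is admissible and vanishes from time $T$ on, integration by parts gives
\begin{equation}\label{eq:weak}
p(0)\cdot x+\int_0^TH(p(t))\,dt\le\int_0^Tc\cdot q(t)\,dt.
\end{equation}
Thus $q$ costs at least $V(x)$.

We have $y_\ell(p\vee p')=y_\ell(p)\vee y_\ell(p')$ and $y_\ell(p\wedge p')\le y_\ell(p)\wedge y_\ell(p')$, so $H$ is supermodular. Admissible paths are closed under $\vee$ and $\wedge$, so $\Psi$ is submodular. Therefore $p\cdot x-\Psi(p)$ is concave and supermodular, and its maximizers form a convex lattice \cite{Topkis}.

Let $p\in\M(x)$. The function $\theta p\cdot x-\theta^2\Psi(p)$ is maximal at $\theta=1$, which gives $p\cdot x=2V(x)$. Prepending a short segment to a path gives $\Psi(p+sc)\le\Psi(p)-sH(p)+O(s^2)$. Maximality of $p$ then yields $c\cdot x+H(p)\le0$.
\end{proof}

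\begin{proof}[\textbf{Proof of Lemma \ref{lem:unique}}]
Let $p$ and $U$ be as in the statement. For $w\in\R^U_+$ put
\[
H_U(w)=\sum_{j\in U}\lambda_jw_j-\sum_{\ell\in\D_p(U)}\max_{j\in U}\mu_{\ell j}w_j.
\]
Let $w\le p_U$ be close to $p_U$, and let $p^w$ be $p$ with $p_U$ replaced by $w$. Since $x_U=0$ and $\Psi$ is nondecreasing, $p^w\in\M(x)$. By \eqref{eq:M},
\[
H_U(w)-H_U(p_U)=H(p^w)-H(p)\le0.
\]
Taking $w=(1-s)p_U$ shows that $\Delta_p(U)=H_U(p_U)\ge0$.

Suppose that equality holds. Then $\D_p(U)$ is nonempty, and $H_U$ has a local maximum with value $0$ at $(1-s)p_U$ for small $s>0$. By concavity $H_U\le0$ everywhere, with equality at $p_U$. This says that $\rho_\lambda(U,\D_p(U))=1$, which is excluded. Hence $\Delta_p(U)>0$.

By \eqref{eq:M}, and since $H$ is concave and supermodular, $\PP(x)$ is a convex lattice. If it has two elements, it therefore contains a segment from some $p$ to $p-v$, with $0\le v\le p$ and $v\ne0$. By \eqref{eq:M}, $v\cdot x=0$. So the sets $U_s=\{j:v_j>sp_j\}$ lie in $\{j:x_j=0,\ p_j>0\}$, and they are nonempty for small $s>0$. The derivative of $H$ at $p$ in the direction $-v$ is
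\[
-\lambda\cdot v+\sum_{\ell:y_\ell(p)>0}y_\ell(p)\min_{j\in\J_\ell(p)}\frac{v_j}{p_j}=-\int_0^1\Delta_p(U_s)\,ds<0.
\]
But $H$ is constant on the segment, which is a contradiction.
\end{proof}

\subsection{Estimates for the relative value function}

The next lemma is used in both appendices.

\begin{lemma}\label{lem:dynkin}
Let $X$ be the jobcount process of either MDP under a stationary policy, with generator $G$. Let $\tau$ be the hitting time of a finite set $F\ni0$, and suppose that $\E_x\int_0^\tau|X_t|\,dt<\infty$. Let $|f|\le C(1+|\cdot|^2)$, and let $Gf\ge k_1-k_2$ outside $F$, with $k_1,k_2\ge0$. Then
\[
f(x)+\E_x\int_0^\tau k_1(X_t)\,dt\le\max_F|f|+\E_x\int_0^\tau k_2(X_t)\,dt.
\]
\end{lemma}

\begin{proof}
Apply Dynkin's formula at $\tau\wedge t$. Since $|X|$ increases only at Poisson arrivals,
\[
\E_x[|X_t|^2;\tau>t]\le(|x|+Ct)\,\E_x[|X_t|;\tau>t]+o(1).
\]
The last expectation is integrable in $t$. Hence the right side tends to zero along some sequence $t\to\infty$.
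\end{proof}

Fix a minimizer $a(x)$ in \eqref{eq:acoe} for each $x$. Let $X$ be the resulting chain, $G$ its generator and $\kappa(x,x')$ its jump rates. Thus $Gh(x)=\eta-c\cdot x$. The action $a(x)$ is feasible at $x+e_j$, and also at $x-e_j$ when $x_j>L$. Subtracting the optimality relations at these states gives
\begin{equation}\label{eq:sub}
Gg_j(x)\ge-c_j\quad\text{for all }x,\qquad Gb_j(x)\le-c_j\quad\text{if }x_j>L.
\end{equation}
Let $\tau$ be the hitting time of a set $F=\{|x|\le R\}$ outside which $c\cdot x\ge2\eta$. Define
\[
\Gamma(x)=\sum_j\sum_{x'}\kappa(x,x')\big(g_j(x')-g_j(x)\big)^2,\qquad\sigma(x)=\sum_{z\in\{0,\dots,L\}^J}\Gamma(x+z)^{1/2}.
\]
All arrival rates are positive, so $|g(x+z)-g(x)|\le C\sigma(x)$ for $z\in\{0,\dots,L\}^J$.

\begin{lemma}\label{lem:est}
Write $r=1+|x|$.
\begin{enumerate}
\item[(a)] $0\le g_j(x)\le Cr$, $\ \E_x\tau\le Cr$, and $\E_x\int_0^\tau\big(|X_t|+\sigma(X_t)^2\big)dt\le Cr^2$. Consequently $\E_x\int_0^\tau\sigma(X_t)\,dt\le Cr^{3/2}$.
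\item[(b)] $|H(g(x))+c\cdot x|\le C(1+\sigma(x))$.
\item[(c)] For every $\epsilon>0$ there is a $K$ such that $g_j(x)-b_j(x)\le\epsilon|x|$ whenever $x_j\ge K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside $F$ we have $Gh\le-c\cdot x/2$. By concavity of the square root, also $G\sqrt{1+h}\le-\delta$ there. These inequalities bound $\E_x\int_0^\tau|X_t|dt$ and $\E_x\tau$. Lemma~\ref{lem:dynkin} and \eqref{eq:sub} then give $g_j(x)\le C+c_j\E_x\tau\le Cr$.

Since $g_j\ge0$, we have $G\sum_jg_j^2\ge\Gamma-2c\cdot g$. Hence $\E_x\int_0^\tau\Gamma(X_t)dt\le Cr^2$. Let $m(z)$ be the expected time spent in $z$ before $\tau$. Jumps from $z$ to $z+e_j$ have rate $\lambda_j$, and all rates are bounded. So $m(z+e_j)\ge\delta m(z)$, and the bound for $\Gamma$ extends to $\sigma^2$. The last claim follows from the Cauchy--Schwarz inequality.

(b) Every action is feasible at $x+(L,\dots,L)$. At that state $g$ and $b$ are within $C\sigma(x)$ of $g(x)$. Apply \eqref{eq:acoe} there.

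(c) Let $d_j=g_j-b_j$. By \eqref{eq:sub}, $Gd_j(x)\ge0$ if $x_j>L$. The number $\gamma=\lim_{k\to\infty}\sup_{x:x_j\ge k}d_j(x)/|x|$ is finite by (a). Suppose that $\gamma>0$, and take $x^n$ with $x^n_j\to\infty$ and $d_j(x^n)/|x^n|\to\gamma$. Each term of $Gd_j(x^n)/|x^n|$ has upper limit at most zero, and their sum is nonnegative. So each term tends to zero, and $d_j(x^n+e_j)/|x^n|\to\gamma$. Iterating, for each fixed $k$,
\[
g_j(x^n+ke_j)\ge\sum_{i=0}^kd_j(x^n+ie_j)=\big((k+1)\gamma+o(1)\big)|x^n|.
\]
For large $k$ this contradicts (a).
\end{proof}

\begin{lemma}\label{lem:flat}
If $r_n\to\infty$, $x^n/r_n\to x\ne0$ and $\sigma(x^n)/r_n\to0$, then every limit point $p$ of $g(x^n)/r_n$ belongs to $\PP(x)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $g(x^n)/r_n\to p$ and $h(x^n)/r_n^2\to\bar h$. Lemma~\ref{lem:est}(b) gives $H(p)=-c\cdot x$. We show that
\[
V(x)\le\bar h,\qquad\Psi(p)\le\bar h,\qquad p\cdot x\ge2\bar h.
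\]
These inequalities imply $p\cdot x-\Psi(p)\ge V(x)$, that is, $p\in\M(x)$.

\emph{First inequality.} The mean $\E_{x^n}X_t$ is a fluid trajectory, and its cost up to time $r_nT$ is at most $h(x^n)+\eta r_nT$. For any admissible path $\tilde p(\cdot)$, apply \eqref{eq:weak} to $r_n\tilde p(t/r_n)$ and divide by $r_n^2$.

\emph{Second inequality.} Fix a state $z$ and let $r=1+|z|$. Put $\tilde p(t)=\E_zg(X_{t\wedge\tau})$. By \eqref{eq:sub}, $\tilde p(t)+ct$ is nondecreasing. Also $\tilde p(t)$ is within $C$ of $\E_z[g(X_t);t<\tau]$, whose norm has integral at most $Cr^2$. So $|\tilde p(t_1)|\le Cr^{1/2}$ for some $t_1\le r^{3/2}$. The function $-H$ is sublinear and Lipschitz. By Jensen's inequality and Lemma~\ref{lem:est},
\begin{align*}
\Psi(g(z))&\le-\int_0^{t_1}H(\tilde p(t))\,dt+\Psi(\tilde p(t_1))\\
&\le\E_z\int_0^\tau\big(c\cdot X_t+C+C\sigma(X_t)\big)dt+Cr^{3/2}\le h(z)+Cr^{3/2}.
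\end{align*}
Take $z=x^n$ and use the homogeneity and continuity of $\Psi$.

\emph{Third inequality.} Fix $\epsilon>0$ and take $K>L$ as in Lemma~\ref{lem:est}(c). Define
\[
\Phi(z)=\sum_j\big[(z_j-K)^+b_j(z)+(z_j\wedge K)g_j(z)\big].
\]
Write $s_j=s_j(a(z))$. The product rule for $G$ gives the exact identity
\begin{align*}
G\Phi(z)=Gh(z)+\sum_j\Big[&(z_j-K)^+Gb_j(z)+(z_j\wedge K)Gg_j(z)\\
&+\lambda_j\I\{z_j<K\}\big(g_j(z+e_j)-g_j(z)\big)+s_j\I\{z_j>K\}d_j(z-e_j)\Big].
\end{align*}
By \eqref{eq:sub}, the first terms in the brackets sum to at most $-c\cdot z+CK\le Gh(z)+CK$. The second and third terms are at most $CK\sigma(z)$, and the fourth is at most $C\epsilon|z|$. Thus $G(2h-\Phi)\ge-CK(1+\sigma)-C\epsilon|z|$. Lemmas~\ref{lem:dynkin} and \ref{lem:est}(a) yield
\[
2h(z)-\Phi(z)\le CK(1+|z|)^{3/2}+C\epsilon(1+|z|)^2.
\]
Take $z=x^n+(1,\dots,1)$. There $g$ and $b$ both equal $r_np+o(r_n)$, so $\Phi(z)/r_n^2\to p\cdot x$. Let $n\to\infty$ and then $\epsilon\to0$.
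\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:structure}}]
Take $t_n\to\infty$ with $t_n=o(r_n)$. Start $X$ at $x^n$, and let $Y^n=X_{\theta_n}$, where $\theta_n$ is independent and uniform on $[0,t_n]$. With probability tending to one, $\tau>t_n$. Lemma~\ref{lem:est}(a) gives $\E[\sigma(Y^n)^2;\theta_n<\tau]\le Cr_n^2/t_n$. Hence $Y^n/r_n\to x$ and $\sigma(Y^n)/r_n\to0$ in probability.

By Lemmas~\ref{lem:flat} and \ref{lem:unique}, $\PP(x)$ is a single point $p$, and $g(Y^n)/r_n\to p$ in probability. The sequence is bounded in $L^2$, so the means converge too.

(a) By \eqref{eq:sub}, $g_j(x^n)\le\E g_j(Y^n)+c_jt_n$.

(b) Choose $t_n=o(x^n_j)$ as well. Let $\zeta$ be the first time at which queue $j$ has at most $L$ jobs. With probability tending to one, $\zeta>t_n$. By \eqref{eq:sub} and $b_j\ge0$,
\[
b_j(x^n)\ge\E[b_j(Y^n);\theta_n<\zeta].
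\]
Since $Y^n_j\to\infty$ in probability, Lemma~\ref{lem:est}(c) and Fatou's lemma give $\liminf b_j(x^n)/r_n\ge p_j$. Apply this to $x^n+e_j$ and combine it with (a).

(c) Suppose that the claim fails. Then there is a sequence with $x^n/r_n\to x$, with $x^n_S$ constant, and with $g_j(x^n)/r_n\to p_j$. Among all such sequences choose one with the smallest $|x^n_S|$. Pass to a subsequence on which $a(x^n)=a$ is constant.

By (a), each term of $Gg_j(x^n)/r_n$ has upper limit at most zero. By \eqref{eq:sub}, their sum is at least $-c_j/r_n$. So each term tends to zero:
\begin{equation}\label{eq:spread}
g_j(x^n+v)/r_n\to p_j\quad\text{for every jump $v$ that has positive rate under }a.
\end{equation}
It follows that $G_ah(x^n+e_j)=Gh(x^n)+Gg_j(x^n)=\eta-c\cdot x^n+o(r_n)$. Thus $a$ is within $o(r_n)$ of the minimum in \eqref{eq:acoe} at $x^n+e_j$.

At that state it is feasible to switch server $\ell$ from $i=a_\ell$ to $j$. Therefore
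\[
I_{\ell i}(x^n+e_j)\ge\mu_{\ell j}g_j(x^n)-o(r_n)=y_\ell(p)r_n-o(r_n).
\]
Since $y_\ell(p)>0$, we have $i\ne0$. By (a), $i\in\J_\ell(p)\subset S$. Now \eqref{eq:spread} with $v=-e_i$ shows that $x^n-e_i$ is a sequence of the same kind with fewer jobs in $S$. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:robust}}]
Let $\bar H$ be $H$ with $\lambda$ replaced by $\lambda\vee\lambda'$. Let $q$ be a fluid limit. Let $t>0$ be a time at which $q$ and $V\circ q$ are differentiable and $x=q(t)\ne0$. Put $p=p(x)$. The function $V(q(\cdot))-p\cdot q(\cdot)$ is minimal at $t$, so $(V\circ q)'(t)=p\cdot\dot q(t)$. Steps 1--3 show that
\begin{equation}\label{eq:goal}
p\cdot\dot q(t)\le\bar H(p).
\end{equation}

\emph{Step 1: acceptable choices.} For $S\subset\J$ let $U(S)=\bigcup_{\ell\in\D_p(S)}\J_\ell(p)\subset S$. We claim that for each $K$ there is a $K'$ with the following property. Suppose that a state $z$ and a set $S$ satisfy
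\begin{equation}\label{eq:sep}
r\ge K',\qquad|z/r-x|\le1/K',\qquad z_j\le K\ (j\in S),\qquad z_j\ge K'\ (j\notin S).
\end{equation}
Then $x_S=0$, and every acceptable choice at $z$ of a server $\ell\notin\D_p(S)$ with $y_\ell(p)>0$ lies in $\J_\ell(p)\setminus U(S)$.

The first assertion is clear for large $K'$. If the second fails for arbitrarily large $K'$, we get a sequence of counterexamples with fixed $S$, $\ell$ and choice $i$. Server $\ell$ has a best class $j\notin S$, and $I_{\ell j}(z)/r\to y_\ell(p)$ by Theorem~\ref{thm:structure}(b). By \eqref{eq:accept} and Theorem~\ref{thm:structure}(a), $i\in\J_\ell(p)$ and $g_i(z-e_i)/r\to p_i$. Theorem~\ref{thm:structure}(c) then gives $i\notin U(S)$. This proves the claim.

Write $U=U(S)$ and note that $\D_p(U)=\D_p(S)$. When all servers make such choices, the drift of $\sum_{j\notin U}p_jQ_j$, computed from the mean rates, is at most
\begin{equation}\label{eq:drift}
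\sum_{j\notin U}\lambda'_jp_j-\sum_{\ell\notin\D_p(U)}y_\ell(p)\le\bar H(p)-\Delta_p(U)\le\bar H(p).
\end{equation}
The last inequality is Lemma~\ref{lem:unique}.

\emph{Step 2: fluctuations.} For a time window $W$, let $e(W)$ be the sum of the following quantities:
\begin{itemize}
\item for each arrival and service process, the absolute difference between its number of events in $W$ and its rate times the advance of its clock;
\item for each server, the time in $W$ for which it continues, without interruption, the job that it held when $W$ began.
\end{itemize}
We claim that, almost surely, for each $\epsilon>0$ there is a $T_0$ with the following property. If $T\ge T_0$ and $I\subset[0,Cr]$ is a union of consecutive windows of length $T$, then
\begin{equation}\label{eq:lln}
\sum_{W\subset I}e(W)\le\epsilon|I|+o(r),
\end{equation}
uniformly over $I$ and over controls.

To see this, take one renewal process, of rate $\mu$, and group its inter-renewal times into blocks of $k$. Let $\beta_i$ be the duration of block $i$, and let $\xi_i=|\mu\beta_i-k|$. A block contained in one window contributes at most $\xi_i$ to the differences. A block that contains a window boundary contributes at most $\xi_i+2k$, and there are at most $|I|/T+1$ such blocks.

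Given $\epsilon'>0$, choose $k$ with $\E\xi_2\le\epsilon'k$. By the strong law, uniformly on $[0,Cr]$, the $\xi_i$ of the blocks met during $I$ sum to at most $\epsilon'\mu|I|+o(r)$. The continuation times are at most $k$ per window, plus the time spent on services longer than $k$. For large $k$ the latter is at most $\epsilon'|I|+o(r)$, again by the strong law. Taking $\epsilon'$ small and $T_0=k/\epsilon'$ proves \eqref{eq:lln}.

\emph{Step 3: separating short queues from long ones.} Fix $\epsilon>0$ and an integer $m\ge1/\epsilon$. Let $B=1+|\lambda'|+\sum_{\ell,j}\mu_{\ell j}$. A window of length $T$ with $e(W)\le T$ contains at most $BT$ events.

Starting from $K_1=1$, define for $k=1,\dots,m$
\[
T_k=T_0\vee(K_k/\epsilon),\qquad K_{k+1}=K'_k+BT_k,
\]
where $K'_k>K_k+BT_k$ is given by Step 1 for $K=K_k+BT_k$. Let $s>0$ be so small that $|q-x|<1/K'_k$ on $[t,t+s]$ for every $k\le m$. Let $n$ be large, and put $I=[r_nt,r_n(t+s)]$.

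Each queue length lies in at most one of the ranges $(K_k,K_{k+1}]$. So there is a $k$ for which the times in $I$ when some queue lies in this range have measure at most $J\epsilon|I|$. Call these \emph{gap times}. By averaging over the offset, there is a grid of spacing $T=T_k$ with at most $J\epsilon|I|/T$ points at gap times.

Call a window of this grid \emph{good} if $e(W)\le T$ and neither endpoint is a gap time. By \eqref{eq:lln}, the other windows have total length at most $C\epsilon|I|+o(r_n)$. In any window, $p\cdot Q^n$ changes by at most $C(T+e(W))$.

In a good window, let $S$ be the set of queues that have length at most $K_k$ at the start. Throughout the window, \eqref{eq:sep} holds with $K=K_k+BT$ and $K'=K'_k$. Apart from the continuation times counted in $e(W)$, each server's choice was acceptable at a state visited during the window. By \eqref{eq:drift}, $\sum_{j\notin U(S)}p_jQ^n_j$ increases by at most $T\bar H(p)+Ce(W)$.

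The end of the window is not a gap time, so the queues in $S$ end with length at most $K_k\le\epsilon T$. Hence $\sum_{j\in U(S)}p_jQ^n_j$ increases by at most $C\epsilon T$.

Sum over the windows, divide by $r_n$, and let $n\to\infty$. The two incomplete windows at the ends are negligible, and we obtain
\[
p\cdot\big(q(t+s)-q(t)\big)\le s\big(\bar H(p)+C\epsilon\big),
\]
where $C$ does not depend on $\epsilon$ or $s$. This proves \eqref{eq:goal}.

\emph{Step 4: conclusions.} Since $\rho(\lambda\vee\lambda')<1$, we have $\bar H(p)\le-\delta|p|$. Lemma~\ref{lem:dual} gives $|p|\ge2V(x)/|x|\ge\delta V(x)^{1/2}$. So $V(q)^{1/2}$ decreases at least at a fixed rate whenever $q\ne0$. This proves the first claim in (a). The second is the case $q(0)=0$.

If $\lambda'=\lambda$, then $q$ is a fluid trajectory and $(V\circ q)'\le H(p)=-c\cdot q$. Its cost is at most $V(q(0))$, and Lemma~\ref{lem:dual} gives (b).

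For (c) we use the standard sampling argument \cite{Dai95,DaiMeyn}. There are finitely many initial phases and choices, and the arrivals are dominated by a Poisson process. So (a) and uniform integrability give $\E|Q(t_0r)|^2\le r^2/2+C$, where $r=|Q(0)|\vee1$. Put $s_0=0$ and $s_{k+1}=s_k+t_0(|Q(s_k)|\vee1)$. Then $\sup_k\E|Q(s_k)|^2<\infty$, so $\E\int_{s_k}^{s_{k+1}}|Q(u)|\,du$ is bounded in $k$. Since $s_k\ge kt_0$, part (c) follows.
\end{proof}

\section{Proofs of the results in Section \ref{sec:fragile}}\label{app:B}

Write $n=|x|$, $y=x_2$ and $z=x_3$. Constants may depend on $\lambda$ and $h$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:policy}}]
\emph{Step 1: reduction to idleness.} Let $\alpha=1/(\frac12-\lambda)$. Let $u$ be a quadratic with $u(n)-u(n-1)=\alpha n+\beta$, where $\beta$ is chosen so that
\[
n+\lambda\big(u(n+1)-u(n)\big)-\tfrac12\big(u(n)-u(n-1)\big)=\eta.
\]
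The function $W(x)=h(x)-u(n)$ satisfies
\begin{equation}\label{eq:W}
G_aW(x)\ge-k(x,a),\qquad k(x,a)=\tfrac12(\alpha n+\beta)\,\I\{\text{server 3 idles}\},
\end{equation}
with equality for optimal actions.

Let $\tau$ be the hitting time of $F=\{n\le n_0\}$, where $n_0$ is a large constant. Outside $F$ we have $k\ge0$, and $Gh\le-n/2$ under an optimal policy. By Lemma~\ref{lem:dynkin}, $W(x)\ge\E_x\int_0^\tau k\,dt-C$ under an optimal policy. Likewise $W(x)\le\E_x\int_0^\tau k\,dt+C$ under any stationary policy with $\E_x\int_0^\tau|X_t|dt<\infty$.

Define
\[
\gamma_0=\varepsilon,\qquad\gamma_i=\frac{3\varepsilon}{\nu}5^{1-i}\ \ (i\ge1),\qquad v(y)=1+\sum_{i\ge y}\gamma_i,\qquad A(x)=\frac{\alpha n}{18}10^{-z}.
\]
Then $1\le v\le2$, and $\nu(v(y)-1)\le3\varepsilon/4$ for $y\ge2$. We show that, for large $n$ and $x_1\ge n/2$,
\begin{equation}\label{eq:sandwich}
A(x)-C\sqrt n\le W(x)\le A(x)v(y)+C\sqrt n.
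\end{equation}
Let $T=n^{1/4}$, and let $\zeta$ be the time of jump number $\lfloor\sqrt n\rfloor$. Rates are bounded, so $\mathbb P(\zeta\le T)\le Ce^{-\sqrt n}$ under every policy. Up to time $\zeta$, buffer 1 is nonempty and $|X_t|$ is within $\sqrt n$ of $n$.

\emph{Step 2: the lower bound.} Under any policy, the input to buffer 3 is a thinning of a Poisson process of rate $\mu+\varepsilon=10$. So the cumulative idle time of server 3 is at least that of an $M/M/1$ queue with arrival rate $10$, service rate $1$ and $z$ initial jobs. That queue has expected total idle time $10^{-z}/9$, of which at most $Ce^{-\delta T}$ occurs after time $T$. Before $\zeta$, idleness costs at least $\alpha n/2-C\sqrt n$ per unit time. This gives the lower bound in \eqref{eq:sandwich}.

\emph{Step 3: the upper bound.} Use the action described in the lemma at every state, with server 1 idle when $x_1=0$. Let $G$ be the generator of this policy, and put $\chi(x)=4^{-z}(1+\I\{y=0\})$.

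Server 3 contributes at most $3\chi$ to $G\chi$, and server 1 never increases $\chi$. If $y\ge1$, server 2 contributes at most $-\mu\chi/2$. If $y=0<x_1$, server 1 contributes $-\nu\chi/2$. In the remaining case $z=n$. Therefore
\begin{equation}\label{eq:chi}
G\chi\le-\chi+8\cdot4^{-n}\I\{x_1=0\}.
\end{equation}
Since $\chi\ge\I\{z=0\}$, we get $G(n+\chi/2)\le\lambda-\frac12+4^{1-n}\le-\delta$ outside $F$. This function has bounded jumps. Using it and its square gives $\E_x\tau\le C(1+n)$ and $\E_x\int_0^\tau|X_t|dt<\infty$.

Also $G(n\chi)\le-n\chi/2+8n4^{-n}$ for $n\ge1$. By the strong Markov property, the expected time spent with $|X_t|=i$ before $\tau$ is at most $C(1+i)$. Hence, for every state $x'$,
\begin{equation}\label{eq:late}
\E_{x'}\int_0^\tau k\,dt\le C+C|x'|\chi(x').
\end{equation}
By \eqref{eq:chi}, $e^t\chi(X_t)$ is a supermartingale up to time $\zeta$. So $\E_x\chi(X_{T\wedge\zeta})\le Ce^{-T}$. By \eqref{eq:late}, the expected cost after time $T\wedge\zeta$ is at most $C$.

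For the cost before that time, let $\psi(x)=10^{-z}v(y)/9$. If $x_1\ge1$ and $z\ge1$, direct calculation gives
\[
9\cdot10^zG\psi(x)=
\begin{cases}
9v(0)-(5+\nu)\gamma_0,&y=0,\\
\frac9{10}\varepsilon v(1)+\frac{\mu}{10}\gamma_0-(5+\nu)\gamma_1,&y=1,\\
\frac{\mu}{10}\gamma_{y-1}-5\gamma_y,&y\ge2.
\end{cases}
\]
All three expressions are nonpositive. When $z=0$, the contribution of server 3, namely $4v(y)+5v(y+1)\ge9$, is absent. Thus $G\psi\le-\I\{z=0\}$ whenever $x_1\ge1$.

The expected idle time of server 3 before $T\wedge\zeta$ is therefore at most $\psi(x)$. It costs at most $\alpha n/2+C\sqrt n$ per unit time. This proves \eqref{eq:sandwich}.

\emph{Step 4: comparing actions.} Call the amount by which an activity lowers $G_ah(x)$ its \emph{gain}. The minimization separates over the servers, so each server selects its largest gain, and idling has gain zero. In the region of the lemma, $A=A(x)\ge\delta n^{2/3}$, and \eqref{eq:sandwich} applies to $x$ and its neighbors. Since $v\le2$, it gives the following bounds.
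\begin{itemize}
\item The gain of the slow mode is at least $\frac45\varepsilon A-C\sqrt n>0$.
\item The gain of server 2 is at least $\frac45\mu A-C\sqrt n>0$.
\item The gain of server 3 is at least $\alpha n/2-20A-C\sqrt n$. This is positive, because $A\le\alpha n/180$ when $z\ge1$.
\item If $y\ge2$, the gain of the fast mode is at most $\nu(v(y)-1)A+C\sqrt n\le\frac34\varepsilon A+C\sqrt n$.
\end{itemize}
So no server idles voluntarily, and server 1 uses the slow mode when $y\ge2$.

It remains to show that the slow mode is not optimal when $y\le1$. Let $D=W-A$, so that $D\ge-C\sqrt n$ near $x$. For an optimal action $a$ that uses the slow mode, direct calculation gives
\[
G_aA+k=\tfrac9{10}\mu A\,\I\{y=0\}+O(1),\quad\text{and hence}\quad G_aD=-\tfrac9{10}\mu A\,\I\{y=0\}+O(1).
\]
The total jump rate under this action is below $12$. If $y=0$, it follows that $D(x)\ge A/2$. This contradicts $D(x)\le2\varepsilon A+C\sqrt n$, which is part of \eqref{eq:sandwich}. So the fast mode is the only optimal choice when $y=0$.

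For that action $G_aA+k=9A+O(1)$, and the total jump rate is below $\nu+2$. Hence $D\ge8A/\nu$ at states with $y=0$. The same reasoning applies one step outside the region of the lemma.

Now let $y=1$, and suppose that the slow mode is optimal. Then the gain of the fast mode is at most that of the slow mode. We rule this out by finding a lower bound for the former. Let $f(x')=D(x')-D(x'-e_1+e_2)$, so that the gain of the fast mode at $x$ is $\nu f(x)$. The action $a$ is optimal both at $x$ and at $x-e_1+e_2$, and these states have the same cost rate. Thus $G_af(x)=0$.

At a state $x'$ with $x'_2\ge1$ we have $f(x')\ge-\frac34\varepsilon A(x')/\nu-C\sqrt n$. All neighbors of $x$ have $A(x')\le10A$. Server 2 leads to a state with $x'_2=0$ and $A(x')=A/10$, at which $f(x')\ge(8-4\varepsilon)A/(10\nu)-C\sqrt n$. Since $\mu\ge9$, the equation $G_af(x)=0$ gives $\nu f(x)\ge A/2$. By \eqref{eq:sandwich}, the gain of the slow mode is at most $2\varepsilon A+C\sqrt n$, which is smaller. This contradiction completes the proof.
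\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fragile}}]
Without preemption, the jobcounts and the current activities form a Markov chain. Let $G$ be its generator. For a large constant $n_1$, consider the region
\[
\mathcal R=\{n\ge n_1,\ y+z\le\tfrac13\log_{10}n\}.
\]
By Lemma~\ref{lem:policy}, no server idles voluntarily in $\mathcal R$, and server 1 starts a fast job only when $y\le1$. Let $B=10^4$ and define
\[
m=y+z+2\max(2-y,1)\,\I\{\text{server 1 is in the fast mode}\},\qquad\Lambda=B^m(3/2)^y\,\I\{m\ge1\}.
\]

Suppose that server 1 is in the slow mode. Its completion raises $m$ by at most $5$, so it contributes at most $\varepsilon B^5(\Lambda+1)$ to $G\Lambda$. If $y\ge1$, server 2 contributes $-\mu\Lambda/3$. If $z\ge1$, server 3 contributes at most $(-\frac12+\frac1{2B}+\frac14)\Lambda\le-\Lambda/5$.

Suppose that server 1 is in the fast mode. Its completion lowers $m$ by at least $1$, so it contributes at most $-\nu\Lambda/2$. Server 2 raises $m$ by at most $2$ and contributes at most $10B^2\Lambda$. Server 3 contributes at most $\Lambda/4$.

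Arrivals do not change $\Lambda$, and $\varepsilon B^5=\lambda/100$. In both modes, therefore,
\[
G\Lambda\le-\Lambda/10+\lambda/100\quad\text{on }\mathcal R.
\]
Now let $\Theta=n^{-1/6}+\Lambda n^{-7/6}$. On $\mathcal R$,
\[
G\Theta\le n^{-7/6}\Big(-\frac\lambda6+\frac{\I\{z\ge1\}}{12}-\frac{\Lambda}{10}+\frac\lambda{100}+\frac{C(1+\Lambda)}n\Big).
\]
Since $\I\{z\ge1\}\le\Lambda$, the right side is negative when $n_1$ is large.

When the chain leaves $\mathcal R$, either $n<n_1$ or $\Lambda\ge B^{y+z}>n^{4/3}$. In both cases $\Theta\ge n_1^{-1/6}$. By the supermartingale inequality, a chain started in $\mathcal R$ with $\Theta\le n_1^{-1/6}/2$ stays in $\mathcal R$ forever with probability at least $1/2$.

From any initial state, a sufficiently long run of arrivals with no service completion leads to such a state. We may take $n_1$ larger than the initial number of jobs. The chain then has a positive probability of never returning to its initial state. Hence every state is transient. Only finitely many states have a given value of $n$, so $|Q(t)|\to\infty$ almost surely.
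\end{proof}

\end{document}
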